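# Basic Sets of Desirable Gambles and Hidden Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Couso and Moral proposed two finite languages for coherent sets of desirable gambles on a finite space: basic sets of gambles, and the more general open sets. We ask what conditioning and marginalization do to the first language. It is closed under neither, and either operation alone produces exactly the second language. For every enlargement of the space, we characterize the sets obtained from it by a finite labelling problem. This gives an axiom that singles out the first language within the second. It also measures the hidden structure needed by a set of the second language. A hidden binary variable suffices for every maximal set. In general, a bounded number of hidden outcomes suffices on a given space if and only if that space has at most four outcomes. From five outcomes on, finding the least number is NP-hard.

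**Keywords.** Desirable gambles, finite representation, conditioning, marginalization, hidden variables.

## 1 Introduction

A coherent set of desirable gambles [14] is a convex cone that may contain only part of its boundary. That part decides what is inferred from events of probability zero, so a finite description of the cone has to record it.

Couso and Moral [5] (see also [6]) proposed descriptions made of finitely many *basic sets* $\{X+\epsilon B:\epsilon>0\}$, where $X$ is a gamble and $B$ is an event. These can be processed with the algorithms of Walley, Pelessoni and Vicig [15]. They also suggested the more general *open sets* of gambles, and asked for axioms under which basic sets are sufficient. Quaeghebeur [12] later gave a direct algorithm for general finitely generated cones.

A model is usually conditioned and marginalized after it has been specified. So it is natural to ask which sets can be obtained from basic sets on a larger space, and how large that space must be. To our knowledge these questions have not been studied. Two related ideas are known in other areas. An auxiliary coordinate is used to encode strict linear inequalities by closed polyhedra [2]. The size of a lifted description of a polytope is bounded below by its rectangle covering number [16], which has an interpretation in terms of the face lattice [7]. In our setting the new coordinates are outcomes, and a limit can be approached only along the indicator of an event. We will see that a combinatorial condition on faces is then both necessary and sufficient.

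Section 2 introduces the two languages. Section 3 reduces open sets to basic sets, proves the labelling criterion, and derives an axiom that answers the question of [5] for sets generated by finitely many open sets. Section 4 treats maximal sets. Section 5 shows that the number of hidden outcomes needed by sets of the second language is bounded for spaces with at most four outcomes, and unbounded for every larger space. It also gives a hardness result and a superpolynomial lower bound.

## 2 Basic Sets and Open Sets of Gambles

All spaces are finite and nonempty. Let $\Omega$ have $n$ outcomes, and write $[r]=\{1,\dots,r\}$. A gamble is an element of $\mathbb R^\Omega$. Events are identified with their indicators, and $I_\omega$ is the indicator of $\{\omega\}$.

A set of gambles $\mathcal D$ is *coherent* if it contains every $I_\omega$, does not contain $0$, and is closed under addition and multiplication by positive numbers. We put $\mathcal D_0=\mathcal D\cup\{0\}$. The set *generated* by $\mathcal G$ consists of the nonempty positive linear combinations of gambles in $\mathcal G\cup\{I_\omega:\omega\in\Omega\}$. Topological closure and relative interior are denoted by $\operatorname{cl}$ and $\operatorname{ri}$.

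**Definition 1** *Following [5], a* basic set *and an* open set *of gambles are, respectively, sets of the form*

$$(X,B)=\{X+\epsilon B:\epsilon>0\},\qquad \langle X_1,\dots,X_m\rangle=\Big\{\sum_i\epsilon_iX_i:\epsilon_1,\dots,\epsilon_m>0\Big\}.$$

*The gambles are arbitrary and $B$ may be empty. A coherent set is of* basic type *if it is generated by finitely many basic sets, and of* open type *if it is generated by finitely many open sets.*

Open sets of gambles are the relative interiors of polyhedral cones. Equivalently, they are the nonempty solution sets of finite systems of homogeneous linear equations and strict inequalities.

For a coherent set $\mathcal D$ and $Y\in\mathcal D_0$, let

$$F(Y)=\{X\in\mathcal D_0: Y-\delta X\in\mathcal D_0\text{ for some }\delta>0\}.$$

These sets are the nonempty faces of the convex cone $\mathcal D_0$, and we call them the *faces* of $\mathcal D$. The smallest is $\{0\}$ and the largest is $\mathcal D_0$. We use the following standard facts about a face $F$ [13, Sections 6 and 18].

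F1. For $X,Y\in\mathcal D_0$, we have $X+Y\in F$ if and only if $X,Y\in F$. Consequently $F=\mathcal D_0\cap\operatorname{span}F$.

F2. $F(Y)$ is the smallest face containing $Y$, and $Y\in\operatorname{ri}F$ if and only if $F=F(Y)$. Every nonempty relatively open convex subset of $\mathcal D_0$ lies in the relative interior of a single face.

F3. $\operatorname{cl}F+\operatorname{ri}F\subseteq\operatorname{ri}F$.

To each face we associate the event

$$A_F=\{\omega:I_\omega\in F\}.$$

By F1, $A_F=\Omega$ if and only if $F=\mathcal D_0$.

**Lemma 1** *A coherent set is of open type if and only if it is a finite union of open sets of gambles. In that case it has finitely many faces, and their closures are polyhedral. Every set of basic type is of open type.*

**Proof:** The set generated by open sets $O_1,\dots,O_k$ is the union of the sums of the nonempty subfamilies of $\{O_1,\dots,O_k\}\cup\{\langle I_\omega\rangle:\omega\in\Omega\}$. Each such sum is an open set. The converse is immediate.

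By F2, each face is the union of $\{0\}$ and some of these finitely many open sets. Its closure is a convex cone and a finite union of polyhedral cones, so it is polyhedral. Finally, the positive combinations of members of $(X,B)$ form the open set $\langle X,B\rangle$. $\square$

**Lemma 2** *If $\mathcal D$ is of basic type, then $\operatorname{cl}F+\epsilon A_F\subseteq\mathcal D_0$ for every face $F$ and every $\epsilon>0$.*

**Proof:** Let $\mathcal D$ be generated by finitely many sets $(X_i,B_i)$, and let $J$ be the set of indices for which $(X_i,B_i)$ meets $F$. Since

$$X_i+2\eta B_i=(X_i+\eta B_i)+\eta\sum_{\omega\in B_i}I_\omega,$$

F1 gives $B_i\subseteq A_F$ for $i\in J$. By F1 again, $F$ lies in the cone of nonnegative combinations of

$$\{X_i:i\in J\}\cup\{I_\omega:\omega\in A_F\}.\tag{1}$$

This cone is closed. Hence any $X\in\operatorname{cl}F$ satisfies $X\ge\sum_{i\in J}\lambda_iX_i$ for some $\lambda_i\ge0$. Taking $\eta>0$ with $\eta\sum_i\lambda_i\le\epsilon$, we obtain

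$$X+\epsilon A_F\ge\sum_{i\in J}\lambda_i(X_i+\eta B_i)\in\mathcal D_0.\qquad\square$$

## 3 Conditioning and Marginalization

The two operations can be treated together.

**Definition 2** *An* enlargement *of $\Omega$ is a pair $(\Theta,\pi)$, where $\Theta$ is a finite set and $\pi$ maps a subset of $\Theta$ onto $\Omega$. The sets $\pi^{-1}(\omega)$ are its* fibres. *For a gamble $X$ on $\Omega$, let $X^\pi$ equal $X\circ\pi$ on the domain of $\pi$ and $0$ elsewhere. The* restriction *of a coherent set $\mathcal E$ on $\Theta$ is $\{X:X^\pi\in\mathcal E\}$.*

If $\Theta=\Omega\sqcup[r]$ and $\pi$ is the identity of $\Omega$, restriction is *conditioning* on $\Omega$, and we speak of $r$ *hidden outcomes*. If $\Theta=\Omega\times H$ and $\pi$ is the projection, restriction is *marginalization*, and we speak of a *hidden variable* with $|H|$ values.

A restriction is always coherent. The preimage of an open set of gambles under a linear map is empty or an open set of gambles. So, by Lemma 1, restriction preserves open type. We first show that conditioning basic sets is enough to reach every set of open type.

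**Theorem 3** *Let $O_j=\langle X_{j1},\dots,X_{jm_j}\rangle$ and $Y_j=\sum_iX_{ji}$, for $j\in[k]$. Extend these gambles by zero to $\Omega\sqcup[k]$, and let $\mathcal E$ be generated by the basic sets*

$$(X_{ji},\{j\}),\qquad (Y_j-I_j,\emptyset).$$

*A gamble $W$ on $\Omega$ is in the set generated by $O_1\cup\dots\cup O_k$ if and only if its extension by zero is in $\mathcal E$. In particular, one of these two sets is coherent if and only if the other is.*

**Proof:** Every member of $O_j$ can be written as $\mu Y_j+\sum_i\lambda_iX_{ji}$ with all coefficients positive. It equals

$$\mu(Y_j-I_j)+\sum_i\lambda_i(X_{ji}+\epsilon I_j)$$

when $\epsilon\sum_i\lambda_i=\mu$. This proves one implication.

Conversely, write $W$ as a positive combination of generators of $\mathcal E$. Suppose that some term is nonzero at the hidden outcome $j$. Since $W(j)=0$, the gamble $Y_j-I_j$ must occur. The terms that are nonzero at $j$ therefore add up to $\mu Y_j+\sum_i\lambda_iX_{ji}$, with $\mu>0$ and $\lambda_i\ge0$. This gamble is in $O_j$. The terms that vanish at all hidden outcomes are positive multiples of indicators $I_\omega$ with $\omega\in\Omega$. $\square$

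Thus any procedure that decides coherence and membership for basic sets also decides them for open sets. To find out how small the enlargement can be, we need a relation between faces.

**Definition 3** *A face $G$* absorbs *a face $F$ if $\operatorname{cl}F+\operatorname{ri}G\subseteq\mathcal D_0$. A* labelling *of $\mathcal D$ in $(\Theta,\pi)$ assigns an event $B_F\subseteq\Theta$ to each face $F$ so that:*

L1. *if $F\subseteq G$, then $B_F\subseteq B_G$;*

L2. *$\pi^{-1}(\omega)\subseteq B_F$ if and only if $\omega\in A_F$;*

L3. *if $B_F\subseteq B_G$, then $G$ absorbs $F$.*

By F3, a face absorbs all the faces contained in it. A closed face is absorbed by every face.

**Theorem 4** *Let $\mathcal D$ be coherent and let $(\Theta,\pi)$ be an enlargement of $\Omega$. Then $\mathcal D$ is the restriction of a set of basic type on $\Theta$ if and only if it is of open type and has a labelling in $(\Theta,\pi)$.*

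**Proof:** *Necessity.* Let $\mathcal D$ be the restriction of $\mathcal E$, of basic type. We have already seen that $\mathcal D$ is of open type.

Given a face $F$ and $Y\in\operatorname{ri}F$, let $\tilde F$ be the smallest face of $\mathcal E$ containing $Y^\pi$. The formula for $F(Y)$ shows that $X\in F$ if and only if $X^\pi\in\tilde F$. So $\tilde F$ is the smallest face containing $\{X^\pi:X\in F\}$, and it does not depend on $Y$.

Put $B_F=A_{\tilde F}$. Then L1 holds. Condition L2 follows from F1 and the identity $I_\omega^\pi=\sum_{\theta\in\pi^{-1}(\omega)}I_\theta$.

For L3, let $B_F\subseteq B_G$, $X\in\operatorname{cl}F$ and $Y\in\operatorname{ri}G$. The indicator $B_F$ belongs to $\tilde G$, so $Y^\pi-\epsilon B_F\in\mathcal E_0$ for some $\epsilon>0$. Lemma 2 gives $X^\pi+\epsilon B_F\in\mathcal E_0$. Adding these gambles, we get $X+Y\in\mathcal D_0$.

*Sufficiency.* Let $m$ be the number of nonzero faces. For each of them, choose $Y_F\in\operatorname{ri}F$ and a finite set $\mathcal V_F$ of nonzero gambles whose nonnegative combinations form $\operatorname{cl}F$. For a family $\mathcal K$ of nonzero faces, write $Y_{\mathcal K}=\sum_{G\in\mathcal K}Y_G$. By finiteness, there is $\eta>0$ such that

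$$Y_{\mathcal K}-\eta I_\omega\in\mathcal D_0\quad\text{whenever } I_\omega\in F(Y_{\mathcal K}).\tag{2}$$

Put $\delta=\eta/(2nm)$. Let $\mathcal E$ be generated by the basic sets

$$(X^\pi,B_F)\quad(X\in\mathcal V_F),\qquad (Y_F^\pi-\delta B_F,\emptyset),$$

where $F$ ranges over the nonzero faces. We prove that $W\in\mathcal D$ if and only if $W^\pi\in\mathcal E$. The case $W=0$ then shows that $\mathcal E$ is coherent.

If $W\in\mathcal D$ and $F=F(W)$, then $W=\mu Y_F+\sum_{X\in\mathcal V_F}\lambda_XX$ with all coefficients positive. Choosing $\epsilon$ with $\epsilon\sum_X\lambda_X=\mu\delta$, we get

$$W^\pi=\mu(Y_F^\pi-\delta B_F)+\sum_X\lambda_X(X^\pi+\epsilon B_F)\in\mathcal E.$$

Now let $W^\pi\in\mathcal E$. Grouping terms, we can write

$$W^\pi=\sum_{F\in\mathcal I}(X_F^\pi+\epsilon_FB_F)+\sum_{G\in\mathcal J}\mu_G(Y_G^\pi-\delta B_G)+U.$$

Here $U\ge0$, the numbers $\epsilon_F$ and $\mu_G$ are positive, and $X_F$ is a nonempty positive combination of members of $\mathcal V_F$. If $\mathcal I$ and $\mathcal J$ are both empty, then $U\ne0$. Define

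$$Y=\sum_{G\in\mathcal J}\mu_GY_G,\qquad R=W-Y-\sum_{F\in\mathcal I}X_F.$$

Then

$$R^\pi+\delta\sum_{G\in\mathcal J}\mu_GB_G=U+\sum_{F\in\mathcal I}\epsilon_FB_F\ \ge\ 0.\tag{3}$$

Let $R^+$ and $R^-$ be the positive and negative parts of $R$. We claim that

$$Y-2nR^-(\omega)I_\omega\in\mathcal D_0\quad\text{for every }\omega.\tag{4}$$

This is clear if $R^-(\omega)=0$. Otherwise put

$$\tau=\frac{R^-(\omega)}{\delta m},\qquad \mathcal K=\{G\in\mathcal J:\mu_G\ge\tau\}.$$

By (3), each point of $\pi^{-1}(\omega)$ lies in $B_G$ for some $G\in\mathcal K$. The face $F(Y_{\mathcal K})$ contains all these faces $G$. By L1 its label contains $\pi^{-1}(\omega)$, and by L2 it contains $I_\omega$. Since $\tau\eta=2nR^-(\omega)$, condition (2) gives

$$Y-2nR^-(\omega)I_\omega=(Y-\tau Y_{\mathcal K})+\tau(Y_{\mathcal K}-\eta I_\omega)\in\mathcal D_0.$$

This proves (4).

Summing (4) over $\omega$ gives $Y/2-R^-\in\mathcal D_0$. Therefore

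$$Z:=Y+R=Y/2+(Y/2-R^-)+R^+\in\mathcal D_0.$$

By F1, the face $F(Z)$ contains every $G\in\mathcal J$ and every $I_\omega$ with $R(\omega)>0$. By L1 and L2, its label contains every point at which the left side of (3) is positive. Hence $B_F\subseteq B_{F(Z)}$ for all $F\in\mathcal I$, and $F(Z)$ absorbs these faces by L3.

Suppose that $Z\neq0$, and put $Z'=Z/(|\mathcal I|+1)$. Then $Z'\in\mathcal D$, each $X_F+Z'$ is in $\mathcal D_0$, and

$$W=Z'+\sum_{F\in\mathcal I}(X_F+Z')\in\mathcal D.$$

Suppose finally that $Z=0$. Then $F(Z)=\{0\}$, so $\mathcal J=\emptyset$ and $Y=R=0$. By (3), $U=0$, and so $\mathcal I\ne\emptyset$. For $F\in\mathcal I$, absorption by $\{0\}$ means that $\operatorname{cl}F\subseteq\mathcal D_0$, whence $\mathcal V_F\subseteq\mathcal D$. Thus $W=\sum_{F\in\mathcal I}X_F\in\mathcal D$. $\square$

The case with no hidden outcomes gives the axiom announced in the Introduction.

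**Corollary 5** *A coherent set $\mathcal D$ is of basic type if and only if it is of open type and satisfies:*

DB. *If $X+\epsilon Y\in\mathcal D$ for all $\epsilon>0$, then $X+\epsilon A\in\mathcal D_0$ for all $\epsilon>0$, where*

$$A=\{\omega:X+Y-\delta I_\omega\in\mathcal D\text{ for some }\delta>0\}.$$

**Proof:** Under the hypothesis of DB, let $F=F(X+Y)$. Then $A=A_F$, and F2 gives $X\in\operatorname{cl}F$. So Lemmas 1 and 2 prove necessity.

Conversely, apply DB to $X\in\operatorname{cl}F$ and $Y\in\operatorname{ri}F$, for a nonzero face $F$. By F3, we obtain $\operatorname{cl}F+\epsilon A_F\subseteq\mathcal D_0$ for all $\epsilon>0$. If $A_F\subseteq A_G$ and $Y'\in\operatorname{ri}G$, then $Y'-\epsilon A_F\in\mathcal D_0$ for some $\epsilon>0$. So $G$ absorbs $F$. Thus $B_F=A_F$ is a labelling in $(\Omega,\mathrm{id})$, and Theorem 4 applies. $\square$

**Remark 3.1** *In the basic sets that encode conditional lower previsions, $X_i$ vanishes outside $B_i$. If $\mathcal E$ is generated by finitely many such sets, all its restrictions are of basic type. Indeed, by (1), the gambles of $\tilde F$ vanish outside $A_{\tilde F}$. So those of $F$ vanish outside $A_F$, and $A_F\subseteq A_G$ implies $F\subseteq G$ by F1. Hence $B_F=A_F$ is a labelling in $(\Omega,\mathrm{id})$. The effects studied here come from allowing an arbitrary pair $(X,B)$, as in [5].*

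**Definition 4** *Let $\mathcal D$ be of open type. We denote by $c(\mathcal D)$ the least number of hidden outcomes with which $\mathcal D$ is obtained by conditioning a set of basic type. We denote by $h(\mathcal D)$ the least number of values of a hidden variable with which it is obtained by marginalizing one.*

*A* code of length $r$ *is an inclusion-preserving map $F\mapsto S_F$ from the faces to the subsets of an $r$-element set, such that $G$ absorbs $F$ whenever $A_F\subseteq A_G$ and $S_F\subseteq S_G$.*

**Corollary 6** *The sets obtained by conditioning sets of basic type, and those obtained by marginalizing them, are in both cases exactly the sets of open type. If a coherent set $\mathcal D$ is generated by $k$ open sets, then $c(\mathcal D)$ is the least length of a code, and*

$$c(\mathcal D)\le k,\qquad c(\mathcal D)/n\le h(\mathcal D)\le c(\mathcal D)+1.$$

*If $\mathcal D$ is the restriction of a set of basic type on any enlargement $(\Theta,\pi)$, then $|\Theta|\ge c(\mathcal D)$.*

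**Proof:** In $\Omega\sqcup[r]$, condition L2 says that $B_F\cap\Omega=A_F$. So the labellings are exactly the maps $F\mapsto A_F\sqcup S_F$, where $S$ is a code. Theorem 3 gives $c(\mathcal D)\le k$. Any labelling is itself a code of length $|\Theta|$, which proves both lower bounds.

Given a code with values in the subsets of $[r]$, define

$$B_F=(A_F\times\{0,\dots,r\})\cup(\Omega\times S_F).$$

Conditions L1 and L2 hold. If $B_F\subseteq B_G$, then $A_F\subseteq A_G$, and either $S_F\subseteq S_G$ or $A_G=\Omega$. In both cases $G$ absorbs $F$. Hence $h(\mathcal D)\le r+1$. $\square$

## 4 Maximal Sets of Gambles

A coherent set is *maximal* if no other coherent set contains it. Such a set is lexicographic (see [3]): there are linear coordinates $x_1,\dots,x_n$ in which it consists of the nonzero gambles whose last nonzero coordinate is positive. So it is a union of $n$ open sets. Its faces are

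$$F_j=\mathcal D_0\cap\{x_{j+1}=\dots=x_n=0\},\qquad 0\le j\le n.$$

The functional $x_n$ is a positive multiple of the expectation under its associated probability.

**Theorem 7** *Let $\mathcal D$ be maximal and $n\ge2$. Then $h(\mathcal D)\le2$ and*

$$c(\mathcal D)=\big|\{j:2\le j\le n,\ A_{F_{j-1}}=A_{F_j}\}\big|\le n-2.$$

*The bound $n-2$ is attained whenever the associated probability is strictly positive.*

**Proof:** The face $F_1$ is closed. For $j\ge2$, the set $\operatorname{cl}F_j$ contains the nonzero subspace $\operatorname{span}F_{j-1}$, so $F_{j-1}$ does not absorb $F_j$. Given L1, condition L3 is therefore equivalent to

$$B_{F_1}\subsetneq B_{F_2}\subsetneq\dots\subsetneq B_{F_n}.$$

A code must gain an element at each step $j\ge2$ at which $A_{F_j}$ does not grow, and one element for each such step is enough. This proves the formula.

The step $j=n$ is never counted, since $A_{F_{n-1}}\neq\Omega$. If the probability is strictly positive, then $A_{F_{n-1}}=\emptyset$ and all the other steps are counted.

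Finally, order the outcomes so that each $A_{F_j}$ is an initial segment. Since $|A_{F_j}|\le\dim F_j=j$, the events

$$B_{F_j}=(A_{F_j}\times\{0\})\cup(\{\omega_1,\dots,\omega_j\}\times\{1\})$$

form a labelling in $\Omega\times\{0,1\}$. $\square$

**Example 1** *On three outcomes, let $W$ be desirable when the first nonzero number among $\sum_\omega W(\omega)$, $W(\omega_1)$, $W(\omega_2)$ is positive. Take $X=(0,-1,1)$ and $Y=(1,0,-1)$. Every $X+\epsilon Y$ is desirable, the event $A$ of Axiom DB is empty, and $X\notin\mathcal D_0$. So this maximal set is not of basic type. By Theorem 7 it is obtained by conditioning a set of basic type on four outcomes, and by marginalizing one on six. Neither operation preserves basic type.*

## 5 The Number of Hidden Outcomes

For maximal sets, the size of the enlargement is bounded in terms of $n$. We now determine the values of $n$ for which this holds for all sets of open type.

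Let $\mathcal D$ be of open type and put $K=\operatorname{cl}\mathcal D$. This is a full-dimensional polyhedral cone whose interior is contained in $\mathcal D$. Each facet $\Phi$ of $K$ has the form $K\cap\{P_\Phi=0\}$, where $P_\Phi$ is a linear prevision that is nonnegative on $K$. The set $F_\Phi=\mathcal D_0\cap\Phi$ is a face of $\mathcal D$. Every face other than $\mathcal D_0$ lies in some $F_\Phi$, with equality if its dimension is $n-1$.

**Lemma 8** *Suppose that $X\in\operatorname{cl}F$, $Y\in\operatorname{ri}G$ and $X+Y\notin\mathcal D_0$. Then $X\ne0$, $\dim F\ge2$, and some facet of $K$ contains both $X$ and $G$.*

**Proof:** We have $X\notin\mathcal D_0$, and faces of dimension at most one are closed. This gives the first two assertions. The gamble $X+Y$ is on the boundary of $K$, so it lies in a facet $\Phi$. Then $P_\Phi(X)=P_\Phi(Y)=0$, and $G=F(Y)\subseteq F_\Phi$. $\square$

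**Theorem 9** *If $n\le2$, every set of open type is of basic type. If $n=3$, the maximum of $c(\mathcal D)$ over sets of open type is $3$, and the maximum of $h(\mathcal D)$ is $2$.*

**Proof:** Let $n\le2$. If $G$ does not absorb $F$, Lemma 8 gives $F=\mathcal D_0\ne G$, so $A_F\not\subseteq A_G$. Hence there is a code of length $0$.

Let $n=3$. Call two distinct facets *adjacent* if they have a nonzero common gamble. The resulting graph is a cycle, or has at most two vertices. Colour it properly with three colours. Put $S_F=\emptyset$ if $\dim F\le1$, and $S_{\mathcal D_0}=[3]$. For a two-dimensional face, let $S_F$ consist of the colour of its facet. By Lemma 8 this is a code, so $c(\mathcal D)\le3$.

To bound $h$, let $T_\Phi$ be the support of $P_\Phi$. We choose maps $s_\Phi:\Omega\to\{0,1\}$ such that

$$s_\Phi|_{T_\Psi}\neq s_\Psi|_{T_\Psi}\quad\text{whenever }\Phi,\Psi\text{ are adjacent and }T_\Psi\subseteq T_\Phi.\tag{5}$$

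If the adjacent pairs with comparable supports form a bipartite graph, constant maps suffice. Otherwise these pairs form the whole cycle. Take $\Phi$ with largest support, and let $\Psi_0,\Psi_1$ be its neighbours. Their supports lie in $T_\Phi$. They are not the same singleton, because $P_{\Psi_0}\ne P_{\Psi_1}$. So there are distinct outcomes $\omega_i\in T_{\Psi_i}$, $i=0,1$. Use alternating constant maps on the path obtained by deleting $\Phi$, and choose $s_\Phi(\omega_i)\ne s_{\Psi_i}(\omega_i)$. This gives (5).

Let $B_F=A_F\times\{0,1\}$, and add the graph of $s_\Phi$ to this event when $F=F_\Phi$ has dimension two. Conditions L1 and L2 hold. Suppose that $B_F\subseteq B_G$ and $G$ does not absorb $F$. By Lemma 8, $B_F$ meets every fibre and $G\ne\mathcal D_0$. So both faces have dimension two, and their facets are adjacent. Since $A_{F_\Phi}=\Omega\setminus T_\Phi$, the inclusion contradicts (5). Hence $h(\mathcal D)\le2$.

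For the lower bounds, let $X_i=4I_{\omega_i}-1$, with indices modulo $3$. Put $O_i=\langle X_i,X_i+X_{i+1}\rangle$ and

$$\mathcal D=\langle X_1,X_2,X_3\rangle\cup O_1\cup O_2\cup O_3.$$

The $X_i$ are linearly independent and $4I_{\omega_i}=X_i+\sum_jX_j$, so this set is coherent. Each $F_i=O_i\cup\{0\}$ is a face with $A_{F_i}=\emptyset$. The face $F_i$ does not absorb $F_{i+1}$, because

$$X_{i+1}+(2X_i+X_{i+1})\notin\mathcal D_0.$$

Thus every code has $S_{F_{i+1}}\not\subseteq S_{F_i}$ for all $i$. In a code of length at most two, these would be three distinct singletons, which is impossible. So $c(\mathcal D)=3$. In particular $\mathcal D$ is not of basic type, and $h(\mathcal D)=2$. $\square$

For four outcomes we use the following theorem of Alon and Marshall [1], which rests on Borodin's acyclic colouring theorem [4].

*If each edge of a finite simple planar graph carries one of two signs, its vertices can be coloured with at most $80$ colours so that the sign of every edge is determined by the colours of its ends.*

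**Lemma 10** *Let $n=4$. Let $M_1,\dots,M_s$ be polyhedral cones of dimension at least two, each contained in a facet of $K$, with $\operatorname{ri}M_i\cap M_j\subseteq\{0\}$ for $i\ne j$. Let $C_i\subseteq M_i$ be cones containing $0$. Then the indices can be coloured with $80$ colours so that $C_i\cap M_j\subseteq C_j$ whenever $i$ and $j$ have the same colour.*

**Proof:** If $X\in K$ and $\epsilon>0$, then $X+\epsilon$ is interior to $K$. So the quotient by the constant gambles is injective on the boundary of $K$. We may therefore regard all the cones as subsets of $\mathbb R^3$.

For each ordered pair with $C_i\cap M_j\not\subseteq C_j$, choose a unit vector in $(C_i\cap M_j)\setminus C_j$ and call it a *witness*. A witness belongs to two of the cones $M_l$, so it is in the relative interior of none. For each $i$, choose a unit vector $a_i\in\operatorname{ri}M_i$ that is not opposite to a witness.

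Join $a_i$ to every witness $x\in M_i$ by the shorter great-circle arc. Apart from $x$, this arc lies in $\operatorname{ri}M_i$. So arcs from different points $a_i$ meet only at witnesses. If two distinct arcs from the same $a_i$ had another common point, one would contain the other, and a witness would lie in $\operatorname{ri}M_i$. We have therefore drawn a graph on the sphere without crossings.

Give the edge $a_ix$ a positive sign if $x\in C_i$, and a negative sign otherwise. Apply the theorem of Alon and Marshall. If $x$ is the witness of $(i,j)$, the edges $a_ix$ and $a_jx$ have different signs. Hence $a_i$ and $a_j$ have different colours. $\square$

**Theorem 11** *If $n=4$ and $\mathcal D$ is of open type, then $c(\mathcal D)\le35$ and $h(\mathcal D)\le36$.*

**Proof:** We construct two colourings and combine them into a code. Write $C_\Phi=\operatorname{cl}F_\Phi$. Lemma 10, applied to the facets and the cones $C_\Phi$, gives a colouring $\gamma$ with $80$ colours such that

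$$\gamma(\Psi)=\gamma(\Phi)\ \Longrightarrow\ C_\Psi\cap\Phi\subseteq C_\Phi.\tag{6}$$

A two-dimensional face $G$ of $\mathcal D$ lies in one or two facets of $K$. We associate a cone $M_G$ to it as follows.

- If $G$ lies in two facets, let $M_G=K\cap\operatorname{span}G$. This is a two-dimensional face of $K$.
- If $G$ lies only in $\Phi$, let $M_G=C_\Phi\cap\operatorname{span}G$. This is a two-dimensional face of $C_\Phi$, because either $G=F_\Phi$, or $C_\Phi$ has dimension three and $G$ lies in its relative boundary. Also $\operatorname{ri}M_G\subseteq\operatorname{ri}\Phi$, since no other facet contains $M_G$.

Distinct faces $G$ have distinct spans by F1. So, within each of the two classes, the relative interior of one cone $M_G$ is disjoint from the other cones. Apply Lemma 10 to each class, with the subcones $\operatorname{cl}G$ and with disjoint sets of colours. We obtain a colouring $\beta$ of the two-dimensional faces with $160$ colours such that

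$$\beta(F)=\beta(G)\ \Longrightarrow\ \operatorname{cl}F\cap M_G\subseteq\operatorname{cl}G.\tag{7}$$

Following Kautz and Singleton [10], let $U_1,\dots,U_{80}\subseteq\mathbb Z_5^2$ be the graphs of distinct polynomials of degree at most two over $\mathbb Z_5$. Each has five points, and any two share at most two points. So none is contained in the union of two others. Let $V_1,\dots,V_{160}$ be distinct five-element subsets of $[10]$.

Put $S_F=\emptyset$ if $\dim F\le1$. Otherwise put

$$S_F=\Big(\mathbb Z_5^2\setminus\bigcup_{\Phi\supseteq F}U_{\gamma(\Phi)}\Big)\ \sqcup\ \begin{cases}V_{\beta(F)}&\text{if }\dim F=2,\\ [10]&\text{if }\dim F\ge3.\end{cases}$$

This map preserves inclusion and takes values in the subsets of a set of $35$ elements.

Suppose that $S_F\subseteq S_G$, $X\in\operatorname{cl}F$, $Y\in\operatorname{ri}G$ and $X+Y\notin\mathcal D_0$. By F3, $X\notin\operatorname{cl}G$. By Lemma 8, $\dim F\ge2$, and hence $\dim G\ge2$. The same lemma gives a facet $\Phi$ containing $X$ and $G$.

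The inclusion $S_F\subseteq S_G$ implies that $U_{\gamma(\Phi)}$ is covered by the sets $U_{\gamma(\Psi)}$ with $\Psi\supseteq F$. There are at most two such facets, so one of them has the colour of $\Phi$. By (6), $X\in C_\Phi$.

If $\dim G=3$, then $C_\Phi=\operatorname{cl}G$, a contradiction. So $\dim G=2$, and $S_F\subseteq S_G$ forces $\dim F=2$ and $\beta(F)=\beta(G)$. If $X\in\operatorname{span}G$, then $X\in M_G$, and (7) gives $X\in\operatorname{cl}G$, again a contradiction. Thus $X\notin\operatorname{span}G$. The set

$$\{\lambda X+Y':\lambda>0,\ Y'\in\operatorname{ri}G\}$$

is then contained in $C_\Phi$ and open in $\operatorname{span}\Phi$. So $X+Y\in\operatorname{ri}C_\Phi=\operatorname{ri}F_\Phi\subseteq\mathcal D_0$, a final contradiction.

Hence $S$ is a code, and Corollary 6 gives both bounds. $\square$

With five outcomes, the failures of absorption can form an arbitrary graph. Let $w(\Theta,\pi)$ be the largest size of an antichain of subsets of $\Theta$, none of which contains a fibre. We write $\chi$ for the chromatic number. The construction below uses the moment curve, as in the classical construction of neighbourly polytopes. The passage from incomparable sets to colourings is known from arc colourings of digraphs [11].

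**Theorem 12** *Let $n\ge5$ and let $\Gamma$ be a nonempty finite simple graph without isolated vertices. There is a set $\mathcal D_\Gamma$ of open type on $n$ outcomes with the following property: for every enlargement $(\Theta,\pi)$, it is the restriction of a set of basic type on $\Theta$ if and only if $\chi(\Gamma)\le w(\Theta,\pi)$. In particular,*

$$c(\mathcal D_\Gamma)=\min\Big\{r:\binom r{\lfloor r/2\rfloor}\ge\chi(\Gamma)\Big\}.$$

**Proof:** Let $[k]$ be the vertex set and let $\Omega=\{0,\dots,n-1\}$. Identify a gamble $X$ with the polynomial $\sum_aX(a)t^a$. For adjacent vertices $i,j$, put

$$q_{ij}(t)=(t-i)^2(t-j)(2t-2j-1).$$

This polynomial has a double root at $i$ and a simple root at $j$, and it is positive at every other integer.

Let $O_0$ be the open set of gambles formed by the polynomials that are positive on $[k]$. For $i\in[k]$, let $O_i$ be the open set of gambles defined by $(t-i)^2$ and the polynomials $q_{ij}$ with $j$ adjacent to $i$. Its members are divisible by $(t-i)^2$ and positive on $[k]\setminus\{i\}$. Define

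$$\mathcal D_\Gamma=O_0\cup O_1\cup\dots\cup O_k.$$

The set $O_0$ contains the positive gambles, and also every sum of members of two different pieces. So $\mathcal D_\Gamma$ is coherent. Apart from its smallest and largest faces, its faces are the sets $F_i=O_i\cup\{0\}$, $i\in[k]$. They satisfy $A_{F_i}=\emptyset$.

Let $i\ne j$ and $Y\in O_j$. If $i$ and $j$ are adjacent, then $q_{ij}\in\operatorname{cl}F_i$ and $q_{ij}+Y$ has a simple root at $j$. So $F_j$ does not absorb $F_i$. If they are not adjacent, every nonzero $X\in\operatorname{cl}F_i$ is positive at $j$ and nonnegative on $[k]$. Then $X+Y\in O_0$, so $F_j$ absorbs $F_i$.

A labelling therefore gives events $B_1,\dots,B_k$ that contain no fibre and are incomparable for adjacent vertices. Conversely, such events are nonempty, because no vertex is isolated. They become a labelling when $\emptyset$ and $\Theta$ are assigned to the smallest and largest faces.

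If $\chi(\Gamma)\le w(\Theta,\pi)$, we obtain such events by using the members of an antichain as colours. For the converse, Dilworth's theorem partitions the subsets that contain no fibre into $w(\Theta,\pi)$ chains. Colouring $i$ by the chain that contains $B_i$ gives a proper colouring of $\Gamma$.

Theorem 4 now proves the equivalence. For $\Theta=\Omega\sqcup[r]$, Sperner's theorem gives $w(\Theta,\pi)=\binom r{\lfloor r/2\rfloor}$. $\square$

**Corollary 13** *Each of $c$ and $h$ is bounded over the sets of open type on $n$ outcomes if and only if $n\le4$. For every fixed $n\ge5$, it is NP-hard to decide whether $c(\mathcal D)\le3$, and also whether $h(\mathcal D)\le2$, for a coherent set given by finitely many open sets of rational gambles.*

**Proof:** Theorems 9 and 11 give boundedness for $n\le4$. For $n\ge5$, apply Theorem 12 to complete graphs.

For fixed $n$, rational generators of the cone $\operatorname{cl}O_0$ can be computed in polynomial time. So a description of $\mathcal D_\Gamma$ can be computed from $\Gamma$ in polynomial time. We have $c(\mathcal D_\Gamma)\le3$ if and only if $\chi(\Gamma)\le3$. We have $h(\mathcal D_\Gamma)\le2$ if and only if $\chi(\Gamma)\le w_n$, where $w_n=w(\Omega\times\{0,1\},\pi)$ depends only on $n$. The graphs of the maps $\Omega\to\{0,1\}$ show that $w_n\ge2^n$. Colourability with any fixed number of at least three colours is NP-hard [8]. $\square$

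When $n$ also grows, the number of hidden outcomes can be much larger than the logarithm of the number of open sets, even if the credal set is a single probability.

The *rectangle covering number* $\operatorname{rc}(Q)$ of a polytope $Q$ is the least number of all-one submatrices that cover the ones of its facet–vertex non-incidence matrix. We use two published results.

- If $\dim Q\ge1$, then $\operatorname{rc}(Q)$ is the least $r$ for which the face lattice of $Q$ has an order embedding into the subsets of $[r]$ [7, Theorem 2.12].
- The correlation polytope $\operatorname{conv}\{bb^{T}:b\in\{0,1\}^m\}$, which has dimension $m(m+1)/2$ and $2^m$ vertices, has rectangle covering number at least $1.5^m$ [9, Lemma 1 and the proof of Theorem 1].

**Theorem 14** *Let $Q$ be a polytope of dimension $d\ge1$ with $v$ vertices. There is a coherent set $\mathcal D_Q$ on $2d+3$ outcomes, generated by $v+1$ open sets, whose credal set contains only the uniform probability and for which*

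$$c(\mathcal D_Q)=\operatorname{rc}(Q).$$

*In particular, for every $m\ge1$ there is a coherent set on $m^2+m+3$ outcomes, generated by $2^m+1$ open sets, that is not the restriction of any set of basic type on fewer than $1.5^m$ outcomes.*

**Proof:** Let $C\subseteq\mathbb R^{d+1}$ be the cone over $Q$. Choose linear coordinates $(p,x,y)\in\mathbb R\times\mathbb R^{d+1}\times\mathbb R^{d+1}$ for gambles, where $p$ is the uniform expectation. Define

$$\mathcal D_Q=\{p>0\}\ \cup\ \bigcup_{L\ne\{0\}}\big(\{0\}\times\operatorname{ri}L\times\operatorname{span}L\big),$$

where $L$ ranges over the nonzero faces of $C$. The sum $\operatorname{ri}L+\operatorname{ri}L'$ lies in the relative interior of the smallest face containing $L$ and $L'$. So $\mathcal D_Q$ is coherent, and its credal set is as stated. It is generated by $\{p>0\}$ and the open sets

$$\langle(0,a,0),(0,0,a),(0,0,-a)\rangle,$$

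with one vector $a$ for each extreme ray of $C$.

The faces of $\mathcal D_Q$ other than the largest are

$$F_L=(\mathcal D_Q\cup\{0\})\cap\{p=0,\ x\in L\},$$

where now $L=\{0\}$ is allowed. They satisfy $A_{F_L}=\emptyset$ and $\operatorname{cl}F_L=\{0\}\times L\times\operatorname{span}L$.

If $L\not\subseteq L'$, take $a\in L\setminus L'$ and $x\in\operatorname{ri}L'$. Then $a\notin\operatorname{span}L'$, so

$$(0,0,a)+(0,x,0)\notin\mathcal D_Q\cup\{0\}.$$

Thus $F_{L'}$ absorbs $F_L$ if and only if $L\subseteq L'$.

A code of length $r$ therefore gives an order embedding of the face lattice of $Q$ into the subsets of $[r]$. Conversely, any such embedding becomes a code when $[r]$ is assigned to the largest face of $\mathcal D_Q$. Corollary 6 and the two quoted results complete the proof. $\square$

## 6 Conclusions

On finite spaces, the sets of open type form the smallest class that contains the sets of basic type and is closed under conditioning. The same holds for marginalization. The two languages of [5] thus differ only in the number of outcomes they need, and the labelling criterion determines this number. Maximal sets need at most a hidden binary variable. For arbitrary sets of open type, planarity bounds the cost up to four outcomes, while five outcomes already encode graph colouring.

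Two quantitative questions remain open. We have not determined the exact maxima of $c$ and $h$ for four outcomes. For fixed $n\ge5$ and sets generated by $k$ open sets, our results place the largest value of $c$ between order $\log k$ and $k$, and we do not know its rate of growth.
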